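# On Learning Sparse Bayesian Networks from Samples without Knowing the Order of the Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the task of approximating, from samples, a Bayesian network on $n$ categorical variables in which every node has a bounded number of parents. Polynomially many samples suffice, and so does polynomial time once a correct order of the variables is given. Finding a smallest network that represents the distribution exactly is NP-hard. But does the task become easy if the learner may return a larger and less accurate network? Bhattacharyya, Choo, Gayen, and Myrisiotis (2025) conjecture that a constant factor of extra parameters does not help. We prove that a nearly exponential factor does not help. Unless NP = RP, no polynomial-time learner finds a network of in-degree $n^{1-\varepsilon}$ within total variation distance $1-1/\mathrm{poly}(n)$ of the truth. This holds even if the true network is faithful, has bounded degree, and has all its conditional probabilities bounded away from zero. For binary networks of in-degree two we obtain hardness up to in-degree $n^{1/2-\varepsilon}$. We then remove the restriction on the learner's in-degree. If one-way functions exist, networks of in-degree two over four letters cannot be learned in polynomial time by autoregressive models of any architecture, even when the learner chooses the order.

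## 1 Introduction

Suppose that data come from a Bayesian network whose variables are all observed and whose in-degree is at most a constant. We want a network that approximates the distribution of the data, and we do not insist on the true graph. Two facts are encouraging.

1. (FEW SAMPLES SUFFICE) Polynomially many samples determine a good approximation in total variation (Canonne et al., 2017; Brustle et al., 2020).
2. (A CORRECT ORDER SUFFICES) Given a topological order of the true graph, we can choose the parents of each node separately, by exhaustive search in polynomial time.

So the difficulty lies in finding an order. For in-degree one, the algorithm of Chow and Liu (1968) overcomes it (Bhattacharyya et al., 2021). For larger in-degree, the usual response is to assume faithfulness and test conditional independences (Spirtes et al., 2000). Finite-sample guarantees for that approach need quantitative margins, which can be restrictive (Uhler et al., 2013).

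Learning theory offers another response, which is to give the learner more room. Every order works if enough parents are allowed, so one might hope that a moderate allowance makes a workable order easy to find. *Can a sparse network be learned efficiently by a network that is larger, but still of manageable size?*

Earlier hardness results leave this open. Chickering (1996) and Dasgupta (1999) study the optimization of a score, without a promise that the data come from the class being searched. Chickering, Heckerman, and Meek (2004) prove that it is NP-hard to decide whether a distribution has an exact representation within a given parameter budget, even with an independence oracle and any in-degree bound $k\ge3$. The closest work is that of Bhattacharyya, Choo, Gayen, and Myrisiotis (2025), who extend this to the search problem in which such a representation is promised to exist. The gap in these reductions is additive. The latter authors conjecture that exceeding the budget by a constant factor is also hard.

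Our approach is the following.

> GENERAL STRATEGY. Build the distribution from independent parts, each of which has a sparse description in several quite different orders and resists description in the others. Arrange that an order acceptable to all parts spells out a satisfying assignment of a formula.

This strategy, together with an algebraic variant of it for binary variables, gives three results.

- For positive networks of bounded degree, learning is hard even if the hypothesis may have in-degree $n^{1-\varepsilon}$. This proves the conjecture, with the constant factor replaced by $2^{n^{1-\varepsilon}}$.
- Hardness begins at in-degree two, already for binary variables.
- If one-way functions exist, learning is hard even if the hypothesis may have any in-degree and may use circuits in place of tables.

Sections 2 and 3 give the definitions. Section 4 states and discusses the main result, and Section 5 extends it to autoregressive models. Section 6 proves the lemma that connects orders with total variation. The constructions are in the appendices. Terms appear in **boldface** where they are defined.

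## 2 Review of Standard Definitions

Fix $n$ **nodes**, each carrying a variable $X_v$ with values in a finite alphabet. A **Bayesian network** consists of a directed acyclic graph on the nodes and a distribution
$$P(x)=\prod_v P(x_v\mid x_{\mathrm{pa}(v)}).$$
Its **in-degree** is the largest number of parents of a node. Its **degree** counts both parents and children. It is **$\alpha$-positive** if every entry of every conditional probability table is at least $\alpha$. It is **faithful** if the graph entails every conditional independence of $P$.

Given a linear order of the nodes, the **predecessors** of $v$ are the nodes before it. A network **follows** the order if all parents are predecessors. We write $d_{TV}$ for total variation distance and measure entropy in bits.

A **learner** is a randomized algorithm that receives independent samples from $P$ and runs in time polynomial in $n$. It **weakly learns** a class **with in-degree $B(n)$** if, for some constant $c$, the following holds for all large $n$ and every $n$-node network $P$ in the class. With probability at least $n^{-c}$, the learner outputs an order that is followed by some network $Q$ of in-degree at most $B(n)$ with
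$$d_{TV}(P,Q)\le 1-n^{-c}.$$
This asks very little. In particular, the learner need not produce the graph or the tables of $Q$.

Throughout, $\varphi$ is a CNF formula with variables $\xi_1,\dots,\xi_s$ and $m$ clauses. Each clause contains three distinct variables, and each variable occurs in at most four clauses. Satisfiability of such formulas is NP-complete (Tovey, 1984).

## 3 Key Definitions: Remote Nodes and Locks

An order is bad when some node depends on its predecessors in a way that no small set of them reveals. Given $P$ and an order, call a node $v$ **$(D,\kappa)$-remote** if some function $Z$ of $X_v$, with $M$ possible values, has two properties:

1. $Z$ is uniform, and is independent of $X_S$ for every set $S$ of at most $D$ predecessors of $v$.
2. Some function of all the predecessors of $v$ equals $Z$ with probability at least $1/M+\kappa$.

For example, the last bit of a random $n$-bit string of even parity is $(n-2,1/2)$-remote.

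A learner with many parents can misplace many individual nodes at no cost. We therefore constrain large disjoint groups of nodes, called **blocks**. Imagine revealing the nodes one at a time in the given order. A block **opens** when a prescribed amount of it has been revealed. A **lock** $\mathcal S\to\mathcal T$ consists of a set $\mathcal S$ of **source** blocks and a disjoint set $\mathcal T$ of **target** blocks. An order **respects** the lock if its earliest source opens before its latest target.

Locks can express satisfiability. Take a block $F$ and a block $L_\ell$ for each literal $\ell$. For every variable $\xi_i$ and every clause $c$, impose
$$\{L_{\xi_i},L_{\neg\xi_i}\}\to\{F\},\qquad \{F\}\to\{L_\ell:\ell\in c\}.\tag{1}$$
Declare $\ell$ true if $L_\ell$ opens after $F$. The first kind of lock prevents a literal and its negation from both being true. The second puts a true literal in every clause. The work lies in finding distributions that enforce such locks and remain sparse whichever source comes first and whichever target comes last.

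## 4 Main Result & Discussion

**Theorem 1.** *There are constants $q,d$ and $\alpha>0$ such that, unless NP = RP, the following hold for every $\varepsilon\in(0,1/2)$.*

1. *The $\alpha$-positive networks of degree at most $d$ over $q$ letters cannot be weakly learned with in-degree $n^{1-\varepsilon}$.*
2. *The binary networks of in-degree at most two cannot be weakly learned with in-degree $n^{1/2-\varepsilon}$. This remains so if the learner also has exact oracles for conditional independence and marginal probabilities.*
3. *Clauses 1 and 2, without the oracles, remain true when the classes are restricted to faithful networks.*

The exponent in clause 1 is optimal, since in-degree $n-1$ represents every distribution in every order. The true networks in that clause have $O(n)$ parameters. A network with $2^{n^{1-\varepsilon}}\cdot O(n)$ parameters has in-degree at most $n^{1-\varepsilon/2}$ for large $n$. So it is hard to come within a factor $2^{n^{1-\varepsilon}}$ of a promised parameter budget. This gives the conjecture of Bhattacharyya et al. (2025), and gives it for approximate as well as exact representation.

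Clause 1 also separates two kinds of graphical model. Abbeel, Koller, and Ng (2006) learn positive networks of bounded degree in polynomial time, with an unnormalized factor graph as output. Unless NP = RP, their output cannot be replaced by a Bayesian network with tables of polynomial size.

The constants in clause 1 are large, and its proof packs many bits into each node. Clause 2 shows that a polynomial gap does not depend on such packing. Together with the Chow–Liu algorithm, it places the boundary of tractability between in-degrees one and two.

Clause 3 does not conflict with the consistency of methods that assume faithfulness. Their sample size may depend on the unknown distribution, whereas our learners must use a number of samples polynomial in $n$.

## 5 Main Result Strengthened

Theorem 1 limits the number of parents. But a conditional distribution with many parents can have a short description, for example as a neural network. Would such descriptions help?

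An **autoregressive model** consists of an order of the nodes and a randomized Boolean circuit for each node. The circuit receives the values of all predecessors and fresh random bits, and outputs a value for its node. A learner **weakly learns** a class **by autoregressive models** if it meets the standard of Section 2 by outputting such a model, with $Q$ the distribution that the model generates.

A **one-way function** is a length-preserving, polynomial-time function $f$ such that every polynomial-size circuit family, given $f(r)$ for uniform $r\in\{0,1\}^\lambda$, finds a preimage with probability $\lambda^{-\omega(1)}$.

**Theorem 2.** *If a one-way function exists, then the networks of in-degree at most two over four letters cannot be weakly learned by autoregressive models. The same holds for the faithful ones among them.*

The proof is in Appendix C. It is familiar that a distribution can have easy conditionals in one order and hard ones in another (see Kim et al., 2025). In Theorem 2 the learner chooses the order, and there is an order in which every conditional is a table of constant size. The cryptographic lower bound of Kearns et al. (1994) allows more general hypotheses, but hides the internal wires of the generating circuit. Here every variable of the generating network is observed.

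## 6 Proof of an Important Lemma

The next lemma turns remote nodes into a statistical test that rejects every network of small in-degree.

**Lemma 3 (The Remote-Node Lemma).** *Let $P^{\otimes T}$ consist of $T$ independent copies of $P$. Fix an order of its nodes that induces, on every copy, an order with a $(D,\kappa)$-remote node. If a network $Q$ follows this order and has in-degree at most $D/T-1$, then*
$$d_{TV}(P^{\otimes T},Q)\ge 1-3e^{-\kappa^2T/8}.$$

*Proof.* Choose one remote node in each copy, and list them in order of appearance as $v_1,\dots,v_T$. Let $Z_j$ and $M_j$ be as in the definition of remoteness. Let $g_j$ be the guess for $Z_j$ that the definition provides, which uses only predecessors in the same copy. Let $h_j$ be a most probable value of $Z_j$ under $Q$, given the parents of $v_j$ in $Q$. Put
$$W=\sum_{j=1}^T\big(\mathbf 1\{Z_j=g_j\}-\mathbf 1\{Z_j=h_j\}\big).$$

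Under $Q$, no guess based on the predecessors beats $h_j$. So each summand has nonpositive conditional mean, and Azuma's inequality gives $Q(W\ge\kappa T/2)\le e^{-\kappa^2T/8}$.

Under $P^{\otimes T}$, the events $\{Z_j=g_j\}$ concern different copies. They are independent and have probabilities at least $1/M_j+\kappa$. Next, consider $v_1,\dots,v_{j-1}$ together with the parents of $v_1,\dots,v_j$. These are at most $D$ predecessors of $v_j$. By remoteness and the independence of the copies, $Z_j$ is independent of them jointly. Hence the events $\{Z_j=h_j\}$ are also independent, with probabilities $1/M_j$. Hoeffding's inequality, applied to each of the two sums with deviation $\kappa T/4$, gives $P^{\otimes T}(W\ge\kappa T/2)\ge1-2e^{-\kappa^2T/8}$. ∎

Faithfulness is handled by density. For any fixed graph over finite alphabets with at least two letters, the unfaithful parameters have measure zero (Meek, 1995) and the unfaithful networks are nowhere dense (Lin and Zhang, 2020).

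**Lemma 4.** *A learner without oracles that weakly learns a class, in either sense above, also weakly learns the closure of that class in total variation.*

*Proof.* Suppose the learner uses at most $N\ge1$ samples. For $P$ in the closure, choose $P'$ in the class with $d_{TV}(P,P')\le n^{-c}/(2N)$. The laws of the two samples are within $n^{-c}/2$ of each other. So on samples from $P$, the output is successful for $P'$ with probability at least $n^{-c}/2$. In that event $d_{TV}(P,Q)\le1-n^{-c}/2$. Replace $c$ by $c+1$. ∎

Let $\mathcal C_1$ be the class of $2\alpha$-positive networks of degree at most $d$ over $q$ letters. Let $\mathcal C_2$ be the class of binary networks of in-degree at most two. Appendices A and B prove the two cases of the following proposition.

**Proposition 5.** *For suitable constants $q,d,\alpha,\kappa$ and each $b\in\{1,2\}$, one can construct from $\varphi$ and $D$, in randomized time $\mathrm{poly}(s,D)$, a sampler for a distribution $P$ on $O(sD^b)$ nodes with these properties:*

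1. *If $\varphi$ is satisfiable, then $P\in\mathcal C_b$.*
2. *With probability tending to one as $D\to\infty$, uniformly in $\varphi$, every order without a $(D,\kappa)$-remote node can be converted in polynomial time into a satisfying assignment.*

*For $b=2$, the distribution is uniform on the solutions of an explicit homogeneous linear system over $\mathbb F_2$.*

*Proof of Theorem 1.* Suppose that $\mathcal C_b$ is weakly learned with in-degree $n^{1/b-\varepsilon}$. Fix an integer $L>3/\varepsilon$. Given $\varphi$, put $T=s$ and $D=s^L$, construct $P$, and run the learner on $P^{\otimes T}$. Then $n=O(s^{2+bL})$. Since $(2+bL)(1/b-\varepsilon)<L-1$, for large $s$ we have
$$n^{1/b-\varepsilon}\le D/T-1\qquad\text{and}\qquad 3e^{-\kappa^2T/8}<n^{-c}.$$

If $\varphi$ is satisfiable, then $P^{\otimes T}\in\mathcal C_b$, so the learner succeeds with probability at least $n^{-c}$. By Lemma 3, its order then has no remote node in at least one copy. Convert all $T$ induced orders into assignments and check them. Polynomially many repetitions give an RP algorithm for satisfiability. For $b=2$, the oracles can be simulated by Gaussian elimination. This proves clauses 1 and 2.

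Each $\mathcal C_b$ lies in the closure of the faithful networks of the class in clause $b$. So clause 3 follows from Lemma 4. ∎

## 7 Closing: Some Questions That Remain

Our lower bounds cover hypotheses that generate the observed variables one at a time in a fixed order. They do not cover arbitrary samplers, which may keep hidden random state, or arbitrary evaluators. Whether all networks of bounded in-degree can be learned in polynomial time by such hypotheses is not settled here.

Two narrower questions also remain. Can the exponent $1/2$ for binary variables be raised to $1$? And does Theorem 2 hold for networks of bounded degree whose table entries are bounded below by a constant?

## Appendix A: Proof of Proposition 5 for Positive Networks

Each node will be a tuple of bits drawn from independent gadgets, a device also used by Dasgupta (1999). Every block has $\lambda$ nodes, indexed by $[\lambda]$.

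### A.1 Combinatorial Preliminaries

A **$(C,k)$-system** consists of permutations $\sigma_{a,i}$ of $[\lambda]$, for $a\in[C]$ and $i\in[k]$. Its **rows** are the pairs $\rho=(a,j)\in[C]\times[\lambda]$. Such a row has **position** $j$ and $k$ **slots**, occupied by $\sigma_{a,1}(j),\dots,\sigma_{a,k}(j)$. Its parity at $r\in\mathbb F_2^\lambda$ is
$$A_\rho(r)=\sum_{i=1}^k r_{\sigma_{a,i}(j)}.$$
A row is **inside** $R\subseteq[\lambda]$ if all its slots lie in $R$. The next proof is an expansion and closure argument of the kind used in proof complexity (Alekhnovich and Razborov, 2001).

**Lemma 6.** *For every $C$ there are $k$ and $\gamma>0$ such that a uniformly random $(C,k)$-system has the following property with probability $1-o(1)$ as $\lambda\to\infty$. Every $R$ with $|R|\le3\lambda/4$ is contained in a set $R^*$ such that:*

1. *Fewer than $\lambda$ rows are inside $R^*$.*
2. *For uniform $r$, the parities of any at most $\gamma\lambda$ rows not inside $R^*$ are jointly uniform and independent of $r_{R^*}$.*

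*Proof.* A given set of $t$ rows is inside a given set $R$ with probability at most $(|R|/\lambda)^{kt}$. We claim that two properties hold with probability $1-o(1)$:

- (E1) Every set of size at most $0.9\lambda$ has fewer than $\lambda/60$ rows inside it.
- (E2) For $1\le t\le\gamma\lambda$, the slots of any $t$ rows cover more than $(k-3)t$ indices.

Property (E1) fails with probability at most $2^{(C+1)\lambda}\,0.9^{k\lambda/60}$, which is $o(1)$ for large $k$. Property (E2) fails at a given $t$ with probability at most
$$\binom{C\lambda}{t}\binom{\lambda}{(k-3)t}\left(\frac{(k-3)t}{\lambda}\right)^{kt}\le\big[Ce^kk^3(t/\lambda)^2\big]^t.$$
Choose $\gamma\le1/k$ with $Ce^kk^3\gamma^2\le1/2$. Each bound is then at most $2^{-t}$ and tends to zero for fixed $t$, so their sum is $o(1)$.

Now start from $R$. While some row has between one and six slots outside the current set, add the indices in those slots. Each step puts a new row inside. After $\lceil\lambda/60\rceil$ steps the set would have size at most $0.85\lambda+6$, contradicting (E1) for large $\lambda$. So the process stops earlier, at a set $R^*$ that satisfies clause 1 by (E1). Every row not inside $R^*$ has at least seven slots outside it.

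Take $t$ such rows, where $1\le t\le\gamma\lambda$. By (E2), fewer than $6t$ of their slots share an index with another of their slots. At least $7t$ of their slots lie outside $R^*$. So some index outside $R^*$ occurs exactly once, and the sum of the $t$ parities involves that coordinate. The parities are therefore linearly independent modulo the coordinates in $R^*$, which is clause 2. ∎

### A.2 Two Kinds of Lock

Given a system, draw a uniform **seed** $r\in\mathbb F_2^\lambda$ and independent noise bits $e_\rho\sim\mathrm{Bernoulli}(1/20)$. The **outputs** are $O_\rho=A_\rho(r)+e_\rho$.

A **plain lock** has one source and either one or three targets. Node $j$ of the source holds $r_j$. Each output is split into one **share** per target, uniformly subject to the shares summing to the output. Node $j$ of each target holds that target's shares of the $C$ rows at position $j$.

Suppose the blocks appear one after another, with some target after the source. Then the seed and the shares in all but the last target are independent fair bits. Each share in the last target is a noisy parity of at most $k+2$ earlier bits. So the lock is a positive network of bounded degree, whatever the order within each block.

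A **twin lock** has two sources and one target. The first source holds $r$, and the target holds the outputs. The second source holds a vector $r'$, which we must define so that $r$ and $r'$ can exchange roles. An exact copy would do this but would destroy positivity. We use one sweep of Gibbs sampling.

Call two distinct indices neighbors if they occur in a common row. Each index has at most $\Delta=Ck^2$ neighbors. Color the indices properly with $\Delta+1$ colors, and list them color by color. This is the **sweep order**. Let $\nu$ be the conditional law of the seed given $O$. Starting from $r$, resample each coordinate once, in sweep order, from its $\nu$-conditional law given the other current coordinates. Call the result $r'$.

An update uses only the neighbors of the index and the outputs of the rows containing it. It gives each value probability at least $1/(1+19^{Ck})$. So the lock is a positive network of bounded degree in the order $r,O,r'$, with $r'$ in sweep order.

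Each update kernel $K_i$ is reversible with respect to $\nu$. Numbering the kernels in sweep order, we obtain
$$\nu(r)\,(K_1\cdots K_\lambda)(r,r')=\nu(r')\,(K_\lambda\cdots K_1)(r',r).$$
Thus $(r',O)$ has the same law as $(r,O)$, and $r$ arises from $r'$ by the reverse sweep. The lock is therefore also a positive network of bounded degree in the order $r',O,r$, with $r$ in reverse sweep order.

Induction on the colors gives one more fact:

- (Locality) The bit $r'_j$ is determined by the noise, the random numbers used in the sweep, and the coordinates of $r$ within distance $\Delta+1$ of $j$. There are at most $(\Delta+1)^{\Delta+1}$ such coordinates.

### A.3 Construction of the Distribution

Use Lemma 6 to draw one system with $C=8$, to be used by all twin locks. With its value of $\Delta$, put $\delta=\frac14(\Delta+1)^{-(\Delta+1)}$. Draw a second system with $C=C_2=\lceil6/\delta\rceil$, to be used by all plain locks. Let $\gamma$ be the smaller of the two constants from the lemma, and set
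$$\lambda=\lceil C_2(D+1)/\gamma\rceil,\qquad\kappa=2^{-C_2-2}.$$

There are blocks $L_\ell$ and $M_\ell$ for every literal, and blocks $F_1,\dots,F_{s+m}$. A block $L_\ell$ opens when at least $\delta\lambda$ of its nodes have been revealed. Every other block opens at $3\lambda/4$. The locks are a bounded-degree version of (1):

- a twin lock $\{L_{\xi_i},L_{\neg\xi_i}\}\to\{F_i\}$ for each $i\le s$;
- a plain lock $\{F_i\}\to\{F_{i+1}\}$ for each $i<s+m$;
- a plain lock $\{F_{s+j}\}\to\{M_\ell:\ell\text{ is in clause }j\}$ for each $j\le m$;
- a plain lock $\{M_\ell\}\to\{L_\ell\}$ for each literal.

Sample the locks independently. The value of a node is the tuple of bits it holds, padded with fair bits to a common constant length. This defines $q$ and a distribution $P$ on $(5s+m)\lambda=O(sD)$ nodes. (We ignore the exponentially small error of simulating rational probabilities with coin flips.)

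**Lemma 7.** *Suppose both systems have the property in Lemma 6. Then every order that violates a lock has a $(D,\kappa)$-remote node.*

*Proof.* Stop revealing nodes when the last target of the violated lock opens. No source is open yet. There is then a set $R$, with $|R|\le3\lambda/4$, such that the lock's revealed source bits are determined by $r_R$, the noise, and the sweep randomness. For a plain lock this is immediate. For a twin lock it follows from (Locality) and the choice of $\delta$. Take $R^*$ from Lemma 6.

Call a position complete if its node in every target has been revealed. A twin lock has at least $3\lambda/4$ complete positions. A plain lock has at least $\delta\lambda$; with three targets, this is because three sets of density $3/4$ intersect in density at least $1/4$. In all cases, at least $6\lambda$ rows have complete positions.

For a complete position $j$, let $v_j$ be its last revealed target node. Let $Y_j$ be the set of rows at position $j$ that are not inside $R^*$, and let $Z_j$ be the vector of their shares at $v_j$. Then $N=\sum_j|Y_j|\ge5\lambda$.

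*Few predecessors reveal nothing about $Z_j$.* Fix at most $D$ predecessors of $v_j$. Let $Y$ consist of $Y_j$ and of all rows not inside $R^*$ that have a share at one of these nodes. Then $|Y|\le C_2(D+1)\le\gamma\lambda$. By Lemma 6, the outputs of the rows in $Y$ are jointly uniform given $r_{R^*}$, the noise, and the sweep randomness. Hence all shares of these rows are jointly uniform, even given also the shares of the rows inside $R^*$. The conditioning determines every other bit of this lock at the chosen predecessors, and the other locks are independent. So $Z_j$ is uniform and independent of those predecessors.

*All predecessors together reveal something about some $Z_j$.* Given the predecessors of $v_j$, the vectors $Z_j$ and $O_{Y_j}$ determine each other. Those predecessors also determine $O_{Y_i}$ for every position $i$ completed earlier. A noise bit has entropy below $0.3$, so the chain rule gives
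$$\sum_jH(Z_j\mid\text{predecessors of }v_j)\le H(O_{\cup_jY_j})\le\lambda+0.3N\le N/2.$$
Hence, for some $j$ with $t=|Y_j|\ge1$, the conditional entropy is at most $t/2$. By Jensen's inequality, the best guess of $Z_j$ is correct with probability at least $2^{-t/2}$. Since $t\le C_2$, this is at least $2^{-t}+\kappa$. ∎

*Proof of Proposition 5 for $b=1$.* Given a satisfying assignment, list the blocks as follows: $M_\ell,L_\ell$ for each false literal, then $F_1,\dots,F_{s+m}$, then $M_\ell,L_\ell$ for each true literal. Order the later source of each twin lock by the appropriate sweep.

Every plain lock now has a target after its source, and every twin lock has its target between its sources. By A.2, each lock is a positive network of bounded degree in this order. The locks are independent and each node belongs to boundedly many of them. So $P\in\mathcal C_1$ for suitable absolute constants $d$ and $\alpha$.

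Conversely, suppose both systems have the property in Lemma 6, and take an order with no remote node. By Lemma 7 it respects every lock. Declare $\ell$ true if $L_\ell$ opens after $F_s$. For each $i$, one of $L_{\xi_i},L_{\neg\xi_i}$ opens before $F_i$, and hence before $F_s$. So the declarations are consistent. For clause $j$, some $M_\ell$ with $\ell$ in that clause opens after $F_{s+j}$, and $L_\ell$ opens later still. So every clause has a true literal. Give any unassigned variables arbitrary values. ∎

## Appendix B: Proof of Proposition 5 for Binary Networks

Here a truth value is encoded by which equation of a dependent set is treated as redundant. This idea comes from the proof by Goaoc et al. (2019) that shellability is NP-complete. Tancer and Tyomkyn (2025) apply that work to an exact ordering problem on graphs. We use a direct algebraic version and spread each equation over a grid, which creates the gap.

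### B.1 The Linear System

Introduce **letters** $g$, $q_i$ for each variable, $p_\ell$ for each literal, and $a_{c,\ell}$ for each occurrence of a literal in a clause. Define the following sets of letters, called **checks**, where $\ell$ is a literal of $\xi_i$:
$$T'_\ell=\{p_\ell\}\cup\{a_{c,\ell}:c\ni\ell\},\qquad T_\ell=T'_\ell\cup\{q_i\},$$
$$U_c=\{g\}\cup\{a_{c,\ell}:\ell\in c\},\qquad F=\{g,q_1,\dots,q_s\}.$$

A **redundancy** assigns a bit $z_E$ to each check $E$ so that $\sum_{E\ni v}z_E=0$ for every letter $v$. The letters $p_\ell$ force $z_{T_\ell}=z_{T'_\ell}$. The letters $a_{c,\ell}$ then force $z_{U_c}=0$, and $g$ forces $z_F=0$. Finally, $q_i$ forces $z$ to be constant on the four checks $T_\ell,T'_\ell$ of variable $\xi_i$. Conversely, every such $z$ is a redundancy.

Put $K=D+1$. For each check $E$, take a grid with $K+1$ rows and $(2K+1)|E|$ columns. Replace each grid point by a path on five vertices. Four of these serve as endpoints for the grid edges in the four directions, and the fifth is spare. Call the resulting graph $\Gamma_E$. The **port** of the $i$-th letter of $E$ is the set of spare vertices in column $(2K+1)i$.

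There is one binary node for each edge of each $\Gamma_E$. There are also $K+1$ binary nodes $(v,j)$ for each letter $v$, called its shares. Each vertex of $\Gamma_E$ imposes one equation. It says that the incident edges sum to zero, except that the share $(v,j)$ is included in the sum if the vertex lies in row $j$ of the port of $v$. Every equation has at most three terms. Let $P$ be uniform on the solutions. It has $O(sD^2)$ nodes.

### B.2 From an Assignment to a Network

Given a satisfying assignment, process the checks in the following order. A **pivot** is a letter that has not occurred in any earlier check.

1. For each false literal, process $T'_\ell$ with pivot $p_\ell$, then $T_\ell$ with pivot $q_i$.
2. Process $F$ with pivot $g$.
3. Process each $U_c$ with pivot $a_{c,\ell}$, for some true $\ell\in c$.
4. For each true literal, process $T'_\ell$ with pivot $p_\ell$, then $T_\ell$ with no pivot.

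For a check with a pivot, choose a spanning forest of $\Gamma_E$ whose roots are the vertices of the pivot's port. Draw fair bits for the edges outside the forest and for all new shares except the pivot's. Working from the leaves, use the equations to compute the forest edges and finally the pivot's shares.

For a check with no pivot, all shares are already known. Proceed in the same way with a spanning tree. The equation at the root holds automatically, because the equations of the four checks of that variable sum to zero.

This procedure is a bijection from the fair bits to the solutions, and each computed node is a sum of at most two earlier nodes. So $P\in\mathcal C_2$.

### B.3 From an Order to an Assignment

Fix an order with no $(D,\kappa)$-remote node, where $\kappa\le1/2$. Under $P$, a coordinate is either a linear function of a given set of coordinates, or uniform and independent of them. So every node determined by its predecessors is a sum of at most $D$ of them.

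Let $y$ assign a bit to every vertex of every $\Gamma_E$. Write $\partial y$ for the set of nodes occurring in the sum of the equations selected by $y$. Every linear relation valid under $P$ has this form.

Fix a moment in the order. A **component** is a connected component of some $\Gamma_E$ after its revealed edges are deleted. It is **large** if it meets more than $K$ rows or more than $K$ columns.

**Lemma 8.** *If all nodes of $\partial y$ have been revealed, then there is a redundancy $z$ such that $y=z_E$ on every large component of every $\Gamma_E$.*

*Proof.* First suppose $|\partial y|\le K$. An edge belongs to $\partial y$ exactly when $y$ differs at its endpoints. So in each $\Gamma_E$, the function $y$ is constant on all but at most $K$ rows, and on all but at most $K$ columns. There is at least one constant row and one constant column, and every row meets every column. Hence all constant rows and columns have a common value $z_E$. A large component meets one of them, and $y$ is constant on components. So $y=z_E$ on large components.

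Each node of $\partial y$ spoils at most one row number, by being either an edge within that row or a share with that number. Some number $j\le K+1$ is therefore unspoiled in all the graphs. For every letter $v$, the coefficient of $(v,j)$ in $\partial y$ is then $\sum_{E\ni v}z_E$, and it is zero. So $z$ is a redundancy.

For general $y$, the last node of $\partial y$ is determined by its predecessors. It is thus also the last node of some $\partial y'$ with $|\partial y'|\le K$. Replace $y$ by $y+y'$, and repeat until $\partial y$ is empty. This writes $y$ as a sum of functions covered by the first case, and the conclusion is preserved by sums. ∎

Now run time backward, hiding the nodes one at a time. Say that $E$ **falls** when $\Gamma_E$ first has a large component. Every check falls eventually, and no two fall at the same moment.

**Lemma 9.** *When $E$ falls, at least one of the following holds:*

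- *(a) $E$ has a letter all of whose other checks have already fallen.*
- *(b) Some redundancy equals $1$ at $E$ and $0$ at every check that fell earlier.*

*Proof.* The new large component is the union of two components that were not large, so it meets at most $2K$ columns. Hence no component of $\Gamma_E$ meets two ports. The same is true for every check that has not fallen.

Suppose (a) fails. If the new component meets no port, let $y$ be its indicator. If it meets the port of $v$, choose another check $E'\ni v$ that has not fallen. Let $y$ be the indicator of the union of all components of $\Gamma_E$ and $\Gamma_{E'}$ that meet the ports of $v$.

In both cases $\partial y$ contains no hidden edge. It contains no share either, since the shares of $v$ cancel and no other port is met. Also, $y$ equals $1$ on the new component and $0$ on the graphs of all checks that fell earlier. Lemma 8 gives (b). ∎

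*Proof of Proposition 5 for $b=2$.* Clause 1 was proved in B.2. For clause 2, declare $\ell$ true if $T_\ell$ or $T'_\ell$ falls before $F$.

For a true $\ell$, the first of these two checks to fall cannot use (a), because each of its letters lies in the other one or in $F$. So it uses (b), and is therefore the first of the four checks of its variable to fall. It follows that $\ell$ and $\neg\ell$ are not both true.

Every redundancy vanishes at $F$, so $F$ falls by (a). The letter used cannot be $q_i$, since that would make both literals of $\xi_i$ true. So it is $g$, and every $U_c$ falls before $F$. Each $U_c$ must also use (a), with a letter other than $g$. That letter is some $a_{c,\ell}$, and then $\ell$ is true. So every clause contains a true literal. ∎

## Appendix C: Proof of Theorem 2

We enforce the locks (1) as follows. Opening the targets will nearly determine a value of the one-way function. Until a source opens, the revealed nodes will give no help in finding a preimage.

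### C.1 Cryptographic Preliminaries

We use the theorem of Ben-Or, Goldwasser, and Wigderson (1988), of which Asharov and Lindell (2017) give a full proof. Any circuit whose inputs are held by $2u+1$ parties can be evaluated by a protocol of size polynomial in $u$ and the circuit size, with the following privacy property. In an honest execution, the joint view of any $u$ parties can be simulated exactly, in polynomial time, from their inputs and the output. The use of such protocols to protect the wires of a circuit goes back to Ishai, Sahai, and Wagner (2003).

Let $f$ be one-way. Apply the theorem to $f(r_1+\dots+r_{2u+1})$, with independent uniform $r_i\in\mathbb F_2^\lambda$, working over a field of characteristic two. Write the entire execution as a Boolean circuit of fan-in at most two whose sources are fair bits. Every wire is computed from one party's view, and any $u$ of the inputs are uniform and independent of the sum. So the circuit has three properties:

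- (P1) Its output $y$ is distributed as $f(r)$ for uniform $r$.
- (P2) The values of all its wires yield a preimage of $y$.
- (P3) Given $y$, the conditional law of any $u$ wires can be sampled in polynomial time.

Set $\lambda=s$, $\mu=(s+m)\lambda$, $t=2\mu$, and $u=4t$. Let $S=\mathrm{poly}(s)$ be the number of wires, listed in topological order.

Draw $a_1,\dots,a_S$ independently and uniformly from $\mathbb F_2^\mu$. The **codeword** of a message $w\in\mathbb F_2^\mu$ is $(\langle a_j,w\rangle)_{j\le S}$. Put $h=2\lceil\log_2S\rceil+1$. The probability that some $t$ of the vectors lie in a common subspace of codimension $h$ is at most
$$S^t\,2^{\mu h}\,2^{-ht}\le2^{-\mu}.$$
Call the code **good** if this does not happen. Then any $t$ coordinates of a codeword leave at most $2^h$ possible messages.

### C.2 Construction of the Distribution

Run the circuit independently $s+1$ times, with outputs $y_0,\dots,y_s$. For each clause $c$, draw three shares $y_{c,\ell}$, one for each $\ell\in c$, uniformly subject to their sum being $y_0$.

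Block $F$ carries execution $0$ and the message $(y_1,\dots,y_s)$. If $\ell$ is a literal of $\xi_i$, block $L_\ell$ carries execution $i$ and the message $(y_{c,\ell})_{c\ni\ell}$. Messages are padded with zeros to length $\mu$.

A block with wire values $w_1,\dots,w_S$ and codeword $o_1,\dots,o_S$ has two nodes for each index $j$:
$$A_j=(w_j^-,o_j),\qquad B_j=(w_j,o_j).$$
Here $w_j^-$ is the value of the first input to the gate computing wire $j$, or $0$ if there is no such input. The block opens when nodes with $t$ distinct indices have been revealed.

There are also auxiliary binary nodes, which belong to no block. They hold the bits of all the $y_i$, of all shares, and of the pairwise sums of the shares in each clause. They also hold every codeword bit, together with the partial sums used to compute it. This defines a distribution $P$ over four letters on $n=\mathrm{poly}(s)$ nodes. It can be sampled without knowing an assignment.

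**Lemma 10.** *If $\varphi$ is satisfiable, then $P$ is a network of in-degree at most two.*

*Proof.* Once its codeword is available, a block can be generated in the order $A_1,B_1,A_2,B_2,\dots$. The parents of $A_j$ are the auxiliary node $o_j$ and the $B$-node of the gate's first input. The parents of $B_j$ are $A_j$ and the $B$-node of the second input. Missing inputs are omitted, and source wires are drawn as fair bits. If the execution has already been generated in another block, the second parent of $B_j$ is instead its counterpart there.

Now fix a satisfying assignment and proceed in three stages.

1. Draw the shares of the false literals as fair bits. This is correct because each clause has at most two false literals. Compute their codewords and generate their blocks. Copy out $y_1,\dots,y_s$.
2. Compute the codeword of $F$, generate $F$, and copy out $y_0$.
3. In each clause, draw all but one of the remaining shares as fair bits. Compute the last from $y_0$ and the pairwise sum of the other two. Then compute the remaining auxiliary nodes and generate the blocks of the true literals.

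Every node has at most two parents, and the resulting law is $P$. ∎

**Lemma 11.** *Suppose the code is good. Let an autoregressive model generate $Q$ with $d_{TV}(P,Q)\le1-\eta$, and suppose its order violates a lock in (1). Then a circuit of size polynomial in $s$ and the size of the model inverts $f$ with probability at least $\eta^3/(8\cdot2^{3h})$.*

*Proof.* Let $W$ be the set of nodes revealed when the last target of the violated lock opens. Let $Y$ be the output of the execution carried by its sources. There are at most two sources and none is open, so $X_W$ displays fewer than $4t=u$ wires of this execution. Everything else in $X_W$ depends on the execution only through $Y$. By (P3), we can efficiently sample $X_W$ given $Y$.

On the other hand, $X_W$ leaves at most $2^h$ possible messages for each target, and the targets' messages determine $Y$. So $X_W$ leaves at most $J=2^{3h}$ possible values of $Y$.

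The inverter receives $y$ and samples $w$ from $P(X_W\mid Y=y)$. It runs the model from the prefix $w$ to obtain a complete assignment $x$. If $x$ lies in the support of $P$ and $Y(x)=y$, then (P2) yields a preimage of $y$.

To bound the probability of success, let
$$G=\{x\in\operatorname{supp}P:\ P(Y=Y(x)\mid X_W=x_W)\ge\eta/(2J)\}.$$
Then $P(G)\ge1-\eta/2$. Put
$$\beta_w=\sum_{x\in G:\,x_W=w}\min\{P(x),Q(x)\}.$$
Since $\sum_x\min\{P(x),Q(x)\}\ge\eta$, we have $\sum_w\beta_w\ge\eta/2$. Also $\beta_w\le P(w)$ and $\beta_w\le Q(w)Q(G\mid w)$.

By (P1), the pair $(y,w)$ has the same law as $(Y,X_W)$ under $P$. Given $w$, the completion $x$ is independent of $y$. So the inverter succeeds with probability at least
$$\frac{\eta}{2J}\sum_wP(w)\,Q(G\mid w)\ \ge\ \frac{\eta}{2J}\sum_{w:\,Q(w)>0}\frac{\beta_w^2}{Q(w)}\ \ge\ \frac{\eta^3}{8J},$$
where the last step is the Cauchy–Schwarz inequality. ∎

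*Proof of Theorem 2.* Suppose a weak learner exists. Its outputs have polynomial size, and both $2^{3h}$ and $n^c$ are polynomial in $\lambda=s$. By Lemma 11, for all large $s$, all formulas with $s$ variables, and all good codes, every successful output respects the locks (1). Otherwise polynomial-size circuits would invert $f$ with inverse-polynomial probability at infinitely many input lengths.

Given $\varphi$, draw a code and run the learner on $P$. Read an assignment from its order as in Section 3, and check it. If $\varphi$ is satisfiable, Lemma 10 shows that this succeeds with inverse-polynomial probability. So NP = RP. But then every polynomial-time function can be inverted by polynomial-size circuits, which contradicts the choice of $f$. The statement for faithful networks follows from Lemma 4. ∎
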